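# How Much Public Data Does a Locally Private Tree Need? A Phase Transition at $p=2\alpha+2d$

Claude

*Autonomous unpublished manuscript*

## Abstract

The locally private decision tree (LPDT) of Ma, Zhang, Cai and Yang builds its partition from about $n^{d/(2\alpha+2d)}$ public samples. We ask whether *any* method needs these samples when the curator may query data holders adaptively. We study $\alpha$-Hölder regression with features on an unknown $d$-dimensional subset of the unit ball of $\ell_p^D$, and write $N=n\varepsilon^2$. If $p\le 2\alpha+2d$, a new privately grown tree attains the optimal rate $N^{-\alpha/(\alpha+d)}$, up to logarithms, without public data. If $p>2\alpha+2d$ and $D$ exceeds an explicit power of $N$, this rate requires about
$$N^{\frac{d}{2\alpha+2d}\cdot\frac{p-2\alpha-2d}{p-2d}}$$
public samples, and that many suffice. The lower bound covers all sequentially interactive protocols. For the cube with the maximum norm, the threshold has exactly the exponent assumed for LPDT. We also bound the risk for every smaller public sample, with matching bounds when $p\le 2d^2+2\alpha$, and for all $p$ when low dimension is required only down to the target resolution.

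## 1 Introduction

Under local differential privacy (LDP), the curator never sees a raw feature vector [10]. It is therefore hard to place the cells of a regression estimator where the data lie. Ma et al. [18] avoid this difficulty by growing a tree on $n_q$ public samples and using the $n$ private samples only to fill in its leaves. They obtain the rate $(n\varepsilon^2)^{-\alpha/(\alpha+d)}$, up to a logarithm, when $d\ge2\alpha$ and $n_q\gtrsim n^{d/(2\alpha+2d)}$. They also show that their estimator fails for $n_q=0$, and leave the sizes in between open.

This failure concerns one estimator. In fixed dimension, a fixed histogram attains the same rate without public data [7, 12], and Ma and Yang [17] note that the guarantee of [18] is no better than what private data alone provide. A learned partition becomes valuable when the features have many coordinates but few degrees of freedom. Without privacy, the rate then depends only on the intrinsic dimension [15]. With privacy, the curator could try to learn the partition from the private users over several rounds. Does such a curator ever need public data, and how much?

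The answer depends on the norm in which the regression function is smooth. At resolution $h$, the members of a cell of radius $r$ in $\ell_p$ effectively differ from its center in $(r/h)^p$ coordinates. The cell has mass about $r^d$, so locating its center privately takes $n\varepsilon^2\approx r^{-2d}(r/h)^p$. Fitting the leaves takes $n\varepsilon^2\approx h^{-2\alpha-2d}$. When $p>2\alpha+2d$, the top of the tree is the expensive part. A public sample lets the curator skip all radii above $n_q^{-1/d}$.

We turn this calculation into three results. (i) We construct a privately grown tree and bound its risk for all $n,n_q,D$ and $p$. (ii) We prove lower bounds against every sequentially interactive protocol. (iii) We determine, for every $p$, the exponent of the smallest public sample that permits the optimal rate.

## 2 Methodology

Section 2.1 fixes the setting. Sections 2.2 and 2.3 give the privacy mechanism and the partition rule, and Section 2.4 assembles the estimator.

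### 2.1 Preliminaries

**Notations.** Fix $p\in[1,\infty]$, $\alpha\in(0,1]$, $\tau\ge1$ and an integer $d\ge 1$. Constants, including those in $\lesssim$ and $O(\cdot)$, depend only on these four numbers. For $D\ge d$, let $\mathcal X$ be the unit ball of $\ell_p^D$. We write $x^i$ for a coordinate and $B(x,t)$ for a closed $\ell_p$ ball.

There are $n$ private samples from $\mathrm P$ and $n_q\ge0$ public samples from $\mathrm Q$, all independent, in $\mathcal X\times[-1,1]$. Let $f^*(x)=\mathbb E_{\mathrm P}(Y\mid X=x)$. The excess risk of $f$ is $\|f-f^*\|^2_{L_2(\mathrm P_X)}$. We assume $\varepsilon\le1$ and $N:=n\varepsilon^2\ge1$, and put
$$m=n_q\vee1,\qquad \ell=\lceil\log(3nD)\rceil .$$
For $p=\infty$, we read $1/p=0$, $1^p=1$, and $t^p=\infty$ if $t>1$.

**Definition 2.1 (Sequentially interactive LDP).** Each data holder sends one message. Its distribution $\mathrm R_i(\cdot\mid x,y)$ may depend on the public sample, shared randomness and all earlier messages. The protocol is $\varepsilon$-LDP if, for every value of these, $\mathrm R_i(\cdot\mid x,y)\le e^\varepsilon \mathrm R_i(\cdot\mid x',y')$ for all $(x,y),(x',y')$.

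### 2.2 Privacy mechanism

We use a standard variant of the vector mechanism of [10]. Let $\Phi(x,y)$ be a finite-dimensional vector with $\|\Phi\|_2\le1$. The holder draws a standard Gaussian vector $G$, and then $\zeta\in\{\pm\frac{e^\varepsilon+1}{e^\varepsilon-1}\}$ with conditional mean $\|\Phi\|_2\operatorname{sign}\langle G,\Phi\rangle$. She releases
$$\sqrt{\pi/2}\,\zeta G. \tag{1}$$
This vector has conditional mean $\Phi$, and its $j$-th coordinate is $O(|G^j|/\varepsilon)$. Average it over a batch of $\gtrsim n/\ell^2$ holders. By the sub-Gaussian tail bound, any fixed set of $(nD)^{O(1)}$ coordinates of $\mathbb E\Phi$ is estimated within
$$O(\ell^{3/2}/\sqrt N) \tag{2}$$
with probability at least $1-e^{-\ell}$.

### 2.3 Median-deviation partition

Given a resolution $h\le1$, put
$$\bar h=\ell^5h,\qquad R=\ell^3(h\vee m^{-1/d}),\qquad L=3\ell .$$
All random choices below are shared and independent.

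- **Roots.** The *anchors* are the origin and the first $n_q\wedge n$ public features. Order them at random, and draw one radius uniformly from $[R/2,R]$. A point belongs to the root of the first anchor within that radius, if there is one.
- **Weights.** Put $v^i(x)=w_ix^i$, where $w_i=E_i^{-1/p}\wedge nD$ and the $E_i$ are standard exponential. For $p=\infty$, this gives $w_i=1$. The root of anchor $a$ has center $v(a)$.
- **Splits.** For $l=1,\dots,L$, draw $\rho_l$ uniformly from $[2l\ell^6\bar h,(2l+1)\ell^6\bar h]$, draw $U_l$ uniformly from $[0,1]$, and order $[D]\times\{\pm1\}$ at random. For $x$ in an internal node of depth $l-1$ with center $\mu$, let
$$S_l(x)=\{(i,s): s\,(v^i(x)-\mu^i)>\rho_l\}.$$
The points with $S_l(x)=\emptyset$ form a leaf. Every other point goes to the child named by the first element of $S_l(x)$ and by the size class $b_l=\lfloor\log_2|S_l(x)|+U_l\rfloor$.

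**Centers.** The center of an internal node $A$ of depth $l\ge1$ is a privately estimated coordinatewise median. The path to $A$ determines $b_1,\dots,b_l$. Choose $j$ minimizing $b_j$, let $\mu_\circ$ be the center used in split $j$, and put $k_A=2^{b_j+1}$.

A member of $A$ has fewer than $k_A$ *deviating* coordinates, meaning those with $|v^i-\mu_\circ^i|>\rho_j$. On these, let $\tilde v^i$ be $v^i$ rounded down to $\bar h\mathbb Z$. Elsewhere, let $\tilde v^i=\mu_\circ^i$. Thus
$$\|\tilde v-v\|_\infty\le\rho_l. \tag{3}$$

A member of $A$ holds the token $(A)$. She also holds a token $(A,i,I)$ for each deviating $i$ and each dyadic interval $I$ of the finite rounding grid that contains $\tilde v^i$. We always have $h\ge n^{-1/2}$, so she holds at most $Ck_A\ell$ tokens. She applies (1) to the indicator vector of her tokens divided by $\sqrt{Ck_A\ell}$. This vector is indexed by the tokens of all nodes of depth $l$. Holders outside these nodes use the zero vector.

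Each probability $\mathrm P_X(A\cap\{\tilde v^i\le y\})$ is a signed sum of $O(\ell)$ token probabilities. The new $\mu^i$ is the smallest $y$, among the grid points and $\mu^i_\circ$, at which the estimate of this probability reaches half the estimate of $\mathrm P_X(A)$. If there is no such $y$, we keep $\mu^i_\circ$.

### 2.4 The estimator

> **Algorithm 1.** Divide the holders into $(8\ell+1)L$ equal batches, discarding any remainder. Build $8\ell+1$ trees, each with fresh randomness and $L$ fresh batches:
>
> 1. Form the roots from the public sample.
> 2. Perform the $L$ splits, using one batch for the centers at each depth $1,\dots,L-1$.
> 3. With the last batch, apply (1) to $\Phi=2^{-1/2}(\mathbf 1\{X\in A\},Y\mathbf 1\{X\in A\})_{A\text{ leaf}}$. In each leaf, predict the second estimate divided by the first, clipped to $[-1,1]$. Outside the leaves, predict $0$.
>
> Output the pointwise median $\hat f$ of the trees.

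Several ingredients come from geometric algorithms. The roots are the random partition of [9], the exponential weights are from [2], and selecting the first element of a set is MinHash [8]. Data-dependent coordinate splits and recentering appear in nearest-neighbor search [14, 3]. The property we add is that a node whose center is expensive to learn automatically has large mass (Lemma A.1).

## 3 Theoretical results

### 3.1 Privacy guarantee

**Theorem 3.1.** *Algorithm 1 is $\varepsilon$-LDP.*

### 3.2 Convergence rate

**Assumption 3.2.** For all $x,x'$ in the support of $\mathrm P_X$, we have $|f^*(x)-f^*(x')|\le\|x-x'\|_p^\alpha$ and $\mathrm P_X(B(x,t))\ge t^d/\tau$ for $\sigma\le t\le1$.

**Assumption 3.3.** $\mathrm P_X\le\tau \mathrm Q_X$.

As in [18], the public labels are unrestricted. Let $\mathcal P(\sigma)$ be the class of such pairs $(\mathrm P,\mathrm Q)$. Let $\mathcal M(\sigma)$ be its minimax expected excess risk over all protocols in Definition 2.1.

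The class $\mathcal P(0)$ is the usual model of intrinsic dimension $d$. The larger class $\mathcal P(\sigma)$ also allows high-dimensional noise below scale $\sigma$. Define
$$h_0=N^{-\frac1{2\alpha+2d}},\qquad h_1=\min\left\{m^{-\frac1d}\Big(\frac{m^2}N\Big)^{\frac1p},\ \Big(\frac{D^{1-2d/p}}N\Big)^{\frac1{2d}}\right\},\qquad h_*=h_0\vee h_1 .$$

**Theorem 3.4.** *Run Algorithm 1 with $h=\ell^4h_*$, or output $0$ if this exceeds $1$. Uniformly over $\mathcal P(h_*)\supseteq\mathcal P(0)$,*
$$\mathbb E\|\hat f-f^*\|_{L_2(\mathrm P_X)}^2\lesssim\ell^{34}h_*^{2\alpha}.$$

**Theorem 3.5.** *We always have $\mathcal M(0)\gtrsim h_0^{2\alpha}$. Moreover:*

1. *For every $p$, $\ \mathcal M(h_*)\gtrsim\ell^{-4}h_*^{2\alpha}$.*
2. *If $p\le2d^2+2\alpha$, then $\mathcal M(0)\gtrsim\ell^{-4}h_*^{2\alpha}$.*
3. *For every $p$, $\ \mathcal M(0)\gtrsim\ell^{-4}h_0^{2\alpha}(h_*/h_0)^{2\alpha\beta}$, where $\beta=d^2/(d^2+d+\alpha)$.*

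For example, take $\alpha=1$, $d=2$, $p=8$ and $D\ge N$. Up to logarithms,
$$\mathcal M(0)\asymp N^{-1/3}\vee N^{-1/4}m^{-1/2}.$$
The risk improves polynomially with the public sample size until that size reaches $N^{1/6}$.

### 3.3 Necessity of public data

For $p>2\alpha+2d$, let
$$m_*=N^{\frac d{2\alpha+2d}\cdot\frac{p-2\alpha-2d}{p-2d}},\qquad D_*=N^{\frac{\alpha}{\alpha+d}\cdot\frac p{p-2d}},$$
with the limiting values at $p=\infty$.

**Corollary 3.6.** *If $p\le2\alpha+2d$, then $\mathcal M(0)\lesssim\ell^{34}N^{-\alpha/(\alpha+d)}$ even for $n_q=0$. If $p>2\alpha+2d$, the same bound holds when $m\ge m_*$ or $D\le D_*$. Conversely, there is then $c>0$ such that, for any $\delta>0$,*
$$m\le m_*N^{-\delta}\ \text{ and }\ D\ge D_*N^\delta\quad\Longrightarrow\quad \mathcal M(0)\gtrsim\ell^{-4}N^{-\frac\alpha{\alpha+d}+c\delta}.$$

For $p=\infty$, we have $m_*=N^{d/(2\alpha+2d)}$. The public sample exponent in [18] is thus necessary, even with interaction, once $D$ is polynomially larger than $N^{\alpha/(\alpha+d)}$. The converse in the corollary holds even when $\mathrm Q=\mathrm P$, so that the public labels are informative.

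**Comparison with earlier work.** The LDP rates in [7, 12, 17, 18] are for fixed ambient dimension, where the term $h_1$ plays no role. Györfi, Kroll and Walk [13] study private classification in metric spaces with a non-interactive mechanism. The learning characterization in [11] is also non-interactive, whereas Theorem 3.5 allows up to $n$ rounds.

In [16, 17], the optimal rate is attained by one of the two samples alone. Public or trusted samples are known to be indispensable for some other tasks, such as learning thresholds on an infinite domain [1] and the composite problems of [6]. To our knowledge, neither the transition at $p=2\alpha+2d$ nor the threshold $m_*$ has appeared before.

Our lower bound adapts the Hellinger argument of Bar-Yossef et al. [4] for estimating $\ell_\infty$ distances. It also bounds Fisher information by mutual information, as in [5]. The use of a torus is motivated by [19].

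## 4 Conclusion

For $p\le2\alpha+2d$, interaction with private users can replace the public sample used to build a partition. For larger $p$ and sufficiently high ambient dimension it cannot, and $m_*$ gives the required public sample size.

## 5 Limitations

On $\mathcal P(0)$ with $p>2d^2+2\alpha$, we determine the threshold $m_*$, but Theorems 3.4 and 3.5 leave a gap in the risk exponent below it. We do not treat $\varepsilon>1$ or protocols that query a holder repeatedly. Algorithm 1 uses $\alpha,d$ and $p$. Its logarithmic factors and running time have not been optimized, and we report no experiments.

# Appendix

Appendix A states the error bounds for one tree. Appendix B contains all proofs.

## A Error analysis

Put $\kappa=\kappa(h)=D\wedge(1\vee m^{-1/d}/h)^p$. Assume that $\ell$ exceeds a sufficiently large constant, that $h\le1$, and that
$$N\ge\ell^8h^{-2d}\big(h^{-2\alpha}\vee\kappa^{1-2d/p}\big). \tag{4}$$
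Fix $(\mathrm P,\mathrm Q)\in\mathcal P(h)$, a point $x$ in the support, and a public sample with an anchor within $R/2$ of $x$. Probabilities below refer to one tree.

Let $A_l$ be the node containing $x$ after $l$ splits, and let $k_l=\min_{j\le l}|S_j(x)|$. Both are defined until the path of $x$ ends.

**Lemma A.1 (Mass of the nodes).** *With probability $1-O(1/\ell)$, for all $l\ge1$ along the path,*
$$k_l\le\kappa\quad\text{and}\quad \mathrm P_X(A_l)\gtrsim h^d(k_l\vee1)^{d/p}.$$

**Lemma A.2 (Termination).** *With probability $1-O(1/\ell)$, the path of $x$ ends in a leaf.*

**Lemma A.3 (Prediction error).** *With probability $1-O(1/\ell)$, the tree predicts $f^*(x)$ within $O((\ell^{13}h)^\alpha)$.*

## B Proofs

### B.1 Proof of Theorem 3.1

Each holder uses (1) at most once. The vector $G$ is independent of her data. Given $G$, each value of $\zeta$ has probability between $1/(1+e^\varepsilon)$ and $e^\varepsilon/(1+e^\varepsilon)$. ∎

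### B.2 Proof of Theorem 3.4

The claim is trivial if $\ell$ is bounded or $h>1$, so assume neither.

We first check (4). Since $h_*\ge h_0$, we have $Nh_*^{2d}\ge h_*^{-2\alpha}\ge1$. This suffices when $p\le2d$. When $p>2d$, the inequality $h_*\ge h_1$ gives
$$D^{1-2d/p}\le Nh_*^{2d}\quad\text{or}\quad(m^{-1/d}/h_*)^{p-2d}\le Nh_*^{2d}.$$
For $p=\infty$, the second alternative means $h_*\ge m^{-1/d}$. In either case, $\kappa(h)^{1-2d/p}\le Nh_*^{2d}$. As $h=\ell^4h_*$, condition (4) follows.

Fix $x$ in the support. If $R\ge2$, which includes the case $n_q=0$, the origin is within $R/2$ of $x$. Otherwise, Assumptions 3.2 and 3.3 show that no anchor is this close with probability at most
$$\exp\big(-(n_q\wedge n)(R/2)^d/\tau^2\big)\le e^{-c\ell^3}.$$
Here we used $nh^d\ge1$.

Given the public sample, the trees are independent. If an anchor is close, each tree satisfies the bound of Lemma A.3 with probability at least $3/4$. By Hoeffding's inequality, their median violates it with probability at most $e^{-\ell}\le h^{2\alpha}$. Hence $\mathbb E(\hat f(x)-f^*(x))^2\lesssim(\ell^{17}h_*)^{2\alpha}$. Integrate over $x$. ∎

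### B.3 Proofs of results in Section A

***Proof of Lemma A.1.*** *The first split.* We always have $k_1\le D$. Suppose $\kappa<D$. If $p=\infty$, then $R<\rho_1$ and $k_1=0$. If $p<\infty$, the bound $\mathbb P(w_i>y)\le y^{-p}$ gives
$$\mathbb E\,\#\{i:w_i|z^i|>y\}\le(\|z\|_p/y)^p. \tag{5}$$
The anchor of $x$ is within $R$, and $\rho_1\ge\ell^{11}h$. Thus $\mathbb Ek_1\le\ell^{-8}\kappa$. In all cases, $k_1\le\kappa$ with probability $1-O(1/\ell)$.

*Regular thresholds.* Put $\eta=\ell^{-3}$ and condition on everything before split $l$. Let $S(\rho)$ be the set $S_l(x)$ computed with threshold $\rho$. Call $\rho$ *regular* if
$$|S(\rho-\bar h)|\le(1+\eta)|S(\rho+\bar h)|.$$
The function $\psi(\rho)=\log(|S(\rho)|\vee\frac12)$ is nonincreasing on $(0,\infty)$, with total variation at most $\ell$. Therefore
$$\int_{\bar h}^\infty\big[\psi(\rho-\bar h)-\psi(\rho+\bar h)\big]\,d\rho\le2\bar h\ell .$$
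The integrand is at least $\eta/2$ at irregular thresholds, so these have measure at most $4\bar h\ell^4$. Hence $\rho_l$ is irregular with probability at most $4\ell^{-2}$. All thresholds on the path are regular with probability $1-O(1/\ell)$.

*Neighbors stay together.* Let $j\in[1,\kappa]$ be a power of two, and put $t_j=hj^{1/p}$. Then $h\le t_j\le h\vee m^{-1/d}\le1$. Fix $x'\in B(x,t_j)$ and let
$$\Delta=\#\{i:|v^i(x)-v^i(x')|>\bar h\}.$$
Call $x'$ *lost* if one of the following occurs:

- (a) It is not in the root of $x$.
- (b) $\Delta>\eta j$.
- (c) Neither (a) nor (b) holds, and it is first separated from $x$ at a split with a regular threshold and $|S_l(x)|\vee1\ge j$.

For (a), list the anchors by their distance to $\{x,x'\}$. For the $i$-th anchor to separate the pair, the radius must lie in an interval of length at most $t_j$. That anchor must also precede the first $i-1$ in the random order. Thus (a) has probability at most $(2t_j/R)\sum_{i\le n+1}1/i=O(\ell^{-2})$.

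For (b), inequality (5) gives $\mathbb E\Delta\le j\ell^{-5}$, so the probability is at most $\ell^{-2}$. For $p=\infty$, we have $\Delta=0$.

For (c), write $S=S_l(x)$ and $S'=S_l(x')$. Outside the $\Delta$ exceptional coordinates, both sets lie between $S(\rho_l+\bar h)$ and $S(\rho_l-\bar h)$. Regularity gives
$$|S\triangle S'|\le\eta|S|+2\Delta.$$
If $S=\emptyset$, then $j=1$, $\Delta=0$ and $S'=\emptyset$, so the points stay together. Otherwise $|S\triangle S'|\le3\eta|S|$. The first elements then differ with probability at most $3\eta$. The size classes differ with probability at most $|\log_2(|S'|/|S|)|=O(\eta)$. Summing over splits, (c) has probability $O(\eta L)=O(\ell^{-2})$.

By Fubini's theorem and Markov's inequality, lost points carry at most half the mass of $B(x,t_j)$ with probability $1-O(\ell^{-2})$. Take a union bound over the $O(\ell)$ values of $j$.

On the intersection of these events, choose the largest power of two $j\le k_l\vee1$. Every point of $B(x,t_j)$ that is not lost lies in $A_l$. Hence $\mathrm P_X(A_l)\ge t_j^d/(2\tau)$, as required. ∎

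***Proof of Lemma A.2.*** Let $A=A_l$ be internal, with $1\le l<L$. Then $k_l\ge1$ and $k_A\le4k_l$. The batch that estimates its center is independent of the past. By (2), except with probability $e^{-\ell}$, the probabilities $\mathrm P_X(A)$ and $\mathrm P_X(A\cap\{\tilde v^i\le y\})$ are all estimated within $O(\ell^3\sqrt{k_l/N})$.

On the event of Lemma A.1, this error divided by $\mathrm P_X(A)$ is
$$\lesssim\ell^3\big(h^{-2d}k_l^{1-2d/p}/N\big)^{1/2}\le1/\ell,$$
by (4) and $1\le k_l\le\kappa$. It is therefore at most $1/9$. The rule defining $\mu^i$ then leaves at most $2/3$ of the mass of $A$ in each of $\{\tilde v^i>\mu^i\}$ and $\{\tilde v^i<\mu^i\}$.

By (3) and $\rho_{l+1}>\rho_l$, every non-leaf child of $A$ lies in one of these sets. If $A_L$ were not a leaf, its mass would be at most $(2/3)^{L-1}\le e^{-\ell}$ for large $\ell$. This contradicts Lemma A.1, because $h^d\ge\ell^4n^{-1/2}$. ∎

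***Proof of Lemma A.3.*** On the preceding events, $x$ lies in a leaf $A$ of mass $\gtrsim h^d$. Every $x'\in A$ satisfies
$$\|v(x)-v(x')\|_\infty\le2\rho_L\lesssim\ell^{12}h.$$
For $p=\infty$, this bounds $\|x-x'\|_p$.

For $p<\infty$, no weight is truncated with probability at least $1-1/n$. For $z\ne0$, the untruncated weights satisfy
$$\mathbb P\Big(\max_iE_i^{-1/p}|z^i|\le\frac{\|z\|_p}{4\ell}\Big)=e^{-(4\ell)^p}\le n^{-4}.$$
Apply this to $z=x-x'$ and use Markov's inequality. With probability $1-O(1/n)$, all points of $A$ outside a set of mass $n^{-3}$ lie within $O(\ell^{13}h)$ of $x$. Thus
$$|\mathbb E(Y\mid X\in A)-f^*(x)|\lesssim(\ell^{13}h)^\alpha.$$

Finally, (2) and (4) show that the two leaf estimates have error $O(h^{\alpha+d}/\ell)$. Since $\mathrm P_X(A)\gtrsim h^d$, their ratio has error $O(h^\alpha)$. ∎

### B.4 Proof of Theorem 3.5

We use the following form of [10, Theorem 1]. If two input laws are at total variation distance $t$, their images under an $\varepsilon$-private channel have Kullback–Leibler divergence at most $4(e^\varepsilon-1)^2t^2$. By the chain rule, changing each holder's law by at most $t$ changes the transcript law by
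$$\mathrm{KL}\le12Nt^2. \tag{6}$$

**The baseline bound.** This part is standard; compare [12]. Let $b=\lceil1/h_0\rceil$. Take $\mathrm P_X=\mathrm Q_X$ uniform on a $d$-dimensional grid of $b^d$ points with spacing $\gamma/b$, and let the public labels be zero. For a small constant $\gamma$, the grid lies in $\mathcal X$ and satisfies the mass condition at all scales.

Give the private labels values $\pm1$, with independent uniformly random means $\pm cb^{-\alpha}$ at the grid points. For small $c$, the regression function is Hölder. By (6), flipping one mean costs $\mathrm{KL}\le12c^2Nb^{-2\alpha-2d}\le12c^2$. Each sign is therefore guessed wrongly with constant probability, and $\mathcal M(0)\gtrsim h_0^{2\alpha}$.

The other claims follow from the next proposition, proved in Section B.5.

**Proposition B.1.** *Let $h\in[h_0,1]$, $k\in[1,D]$ and $u\in(0,1]$ satisfy*
$$hk^{1/p}\le m^{-1/d},\qquad Nh^{2d}\le k^{1-2d/p}\wedge u^2k^{1-2/p}. \tag{7}$$
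*Then $\mathcal M(h)\gtrsim(h/\ell^2)^{2\alpha}$. If also $u^{2d}Nh^{2\alpha+2d}\le1$, the same bound holds for $\mathcal M(0)$.*

If $h_*=h_0$, the baseline proves all three claims. Otherwise $h_*=h_1>h_0$, which forces $p>2d$. Define $k\ge1$ by $k^{1-2d/p}=Nh_*^{2d}$. The definition of $h_1$ gives $k\le D$ and $h_*k^{1/p}\le m^{-1/d}$.

For claim 1, take $h=h_*$ and $u=1$.

For claim 2, take $h=h_*$ and $u=(Nh^{2\alpha+2d})^{-1/(2d)}$. The remaining condition in (7) becomes $k^{(p-2d^2)/p}\le h_*^{-2\alpha}$. It holds because $1\le k^{1/p}\le1/h_*$ and $p-2d^2\le2\alpha$.

For claim 3, take $h=h_*^\beta h_0^{1-\beta}$ and the same formula for $u$. The choice of $\beta$ gives $u^2=(h/h_*)^{2d}$. Thus $Nh^{2d}=u^2k^{1-2d/p}$, and (7) holds. ∎

### B.5 Proof of Proposition B.1

If $\ell$ is bounded or $k<4d$, then $h\lesssim h_0$ and the baseline suffices. Assume neither.

We place oppositely labeled points in a common noisy cloud and separate them along one hidden coordinate. We then show that deleting this separation barely changes what the estimator sees.

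**Step 1: a random distribution.** Put
$$a=h/\ell^2,\qquad k'=\lfloor k/4\rfloor,\qquad\nu=\big\lceil(Nh^{2\alpha+2d})^{1/2}\big\rceil.$$
Then $d+2k'\le D$. Choose integers $1\le l_0\le l_1$ with
$$2^{-l_0}\in(ak^{1/p}/4,\ ak^{1/p}/2],\qquad2^{-l_1}\in(a/4,\ a/2].$$
Call the dyadic subcubes of $[0,1]^d$ at level $l_0$ *regions*, and those at level $l_1$ *sites*. Each site carries $2\nu$ atoms, arranged in pairs. Draw independently:

- for each region, a uniform angle vector $\omega\in(\mathbb R/2\pi\mathbb Z)^{k'}$;
- for each cube of level $l\in(l_0,l_1]$, and for each atom, a standard Gaussian vector $\xi\in\mathbb R^{k'}$;
- for each site $g$, a uniform coordinate $J_g\in[k']$;
- for each pair of atoms, a uniform assignment of opposite signs $s=\pm1$.

There are $(3nD)^{O(1)}$ Gaussian coordinates. Choose $\Lambda=O(\sqrt\ell)$ so that all have absolute value at most $\Lambda$ with probability at least $0.99$. Call this event $\mathcal V$, and put $\delta_l=2^{l_0-l}/\Lambda$.

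For an atom $o$ of site $g$, let $K_l$ be the level-$l$ cube containing $g$, and let $\omega$ be the angle vector of its region. Define
$$\phi_o=\omega+\sum_{l=l_0+1}^{l_1}\delta_l\xi_{K_l}+u\delta_{l_1}\xi_o+\pi\mathbf 1\{s_o=-1\}\,\mathbf e_{J_g}.$$
We call the last term the *spike*. Place the atom at
$$x_o=\gamma\big(\text{center of }g,\ a\cos\phi_o,\ a\sin\phi_o,\ 0,\dots,0\big),$$
where $\gamma$ is a small constant and the trigonometric functions act coordinatewise.

Under $\mathrm P$, choose a uniform atom $o$ and set $X=x_o$. Draw $Y\in\{\pm1\}$ with mean $\theta s_o$, where $\theta=\frac12(\gamma a/4)^\alpha$. Let $\mathrm Q=\mathrm P$.

**Step 2: the assumptions hold on $\mathcal V$.** Atoms of different sites are at distance at least $\gamma a/4$. Oppositely signed atoms of one site differ in angle $J_g$ by between $\pi-2$ and $\pi+2$, so they obey the same bound. This proves the Hölder condition.

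Consider two atoms over the same level-$l$ cube, where $l_0\le l\le l_1$. Apart from their spikes, their angles differ by at most $2^{l_0-l+1}$ in each coordinate. Their distance is
$$\lesssim\gamma\big(2^{-l}+ak^{1/p}2^{l_0-l}+a\big)\lesssim\gamma2^{-l}.$$
The final bound also holds for $l<l_0$, since the trigonometric coordinates have norm $O(\gamma 2^{-l_0})$. Similarly, atoms with the same site and sign are within $O(\gamma u2^{-l_1})$.

For small $\gamma$, all atoms therefore lie in $\mathcal X$, and we have:

| Set of atoms | Mass | Diameter at most |
|---|---|---|
| Over a level-$l$ cube, $0\le l\le l_1$ | $2^{-dl}$ | $2^{-l}/4$ |
| Same site and sign | $2^{-dl_1}/2$ | $u2^{-l_1}/4$ |
| One atom | $2^{-dl_1}/(2\nu)$ | $0$ |

The first two rows give $\mathrm P_X(B(x_o,t))\ge t^d$ for $u2^{-l_1}/4\le t\le1$. Hence the pair belongs to $\mathcal P(h)$. Under the additional hypothesis, $\nu\le2u^{-d}$. The last row then covers all smaller $t$, and the pair belongs to $\mathcal P(0)$.

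Fix any protocol and estimator. We will prove that, for every atom $o$,
$$\mathbb P\big(s_o\hat f(x_o)\le0\big)\ge1/5, \tag{8}$$
where the probability includes Step 1. Discarding $\mathcal V^c$ and averaging over atoms then gives worst-case risk at least $0.19\,\theta^2$, as required. We do not condition on $\mathcal V$ below.

**Step 3: a product form for the transcript.** Fix $o$, its site $g$ and its region. The region has mass $2^{-dl_0}\le1/(2m)$. With probability at least $1/2$, no public draw selects one of its atoms. This event is independent of the variables in Step 1, and we work on it from now on.

Partition the atoms of this region into *blocks*. Each atom of $g$ is a block. For $l_0<l\le l_1$, each level-$l$ cube that does not contain $g$, but whose parent does, forms another block. Every block $V$ has its own term $\delta_V\xi_V$, which shifts exactly the angles of its atoms. Here $\delta_V=u\delta_{l_1}$ for an atom, and $\delta_V=\delta_l$ for a level-$l$ cube. Since $l_1-l_0=O(\ell)$ and $d\ge1$,
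$$\sum_V\frac{\mathrm P(V)}{\delta_V}\le\Lambda\Big(\sum_{l=l_0+1}^{l_1}2^{d-dl+l-l_0}+\frac{2^{-dl_1+l_1-l_0}}u\Big)\lesssim\ell^{3/2}a^d\Big(k^{d/p}+\frac{k^{1/p}}u\Big). \tag{9}$$

Condition on the public sample, the protocol's shared randomness, and all variables of Step 1 except this region's $\omega$, the coordinate $J=J_g$ and the vectors $\xi_V$. The latter variables retain their original joint law.

Let party 2 consist of the negative atoms of $g$, and let party 1 consist of all other blocks. In *model $(\omega_1,\omega_2)$*, delete the spike of $g$ and let party $j$ use $\omega_j$ in place of $\omega$. The true model is $(\omega,\omega')$, where $\omega'=\omega+\pi\mathbf e_J$.

Each party has mass at most $1/2$. We can thus write $\mathrm P=\frac12(\mathrm P_1+\mathrm P_2)$ as follows. The law $\mathrm P_j$ doubles the mass of party $j$, omits the other party, and puts its remaining mass on the conditional law of $\mathrm P$ outside the region.

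Give each holder a fair coin selecting $\mathrm P_1$ or $\mathrm P_2$, and let $Z$ be the transcript together with these coins. As reference measure, use the law of $Z$ when all holders have one fixed input. By privacy, the densities below are bounded above and away from zero.

Group the message densities according to their coins. Given the $\xi_V$, the density of $Z$ factors as
$$F_1(z;\omega_1,\xi_{(1)})\,F_2(z;\omega_2,\xi_{(2)}),$$
where $\xi_{(j)}$ collects the vectors of party $j$. Integrating these independent vectors gives
$$q_{\omega_1,\omega_2}=\bar F_1(\omega_1)\,\bar F_2(\omega_2). \tag{10}$$

**Step 4: a common shift is hard to detect.** Write $q_\omega=q_{\omega,\omega}$. This density depends on $\omega$ through the Gaussian vectors $\omega+\delta_V\xi_V$. Differentiating their densities gives, for fixed $\omega$,
$$\nabla_\omega\log q_\omega(Z)=\sum_V\delta_V^{-1}\,\mathbb E(\xi_V\mid Z).$$

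A law with mean $y$ has divergence at least $\|y\|_2^2/2$ from the standard Gaussian. This follows by applying the variational formula for KL to $\langle y,\cdot\rangle$. Consequently,
$$\mathbb E\|\mathbb E(\xi_V\mid Z)\|_2^2\le2I(\xi_V;Z)\le2I\big(\xi_V;Z\mid(\xi_{V'})_{V'\ne V}\big)\le96N\,\mathrm P(V)^2 .$$
The middle inequality uses independence. The last uses convexity of KL and (6), because changing $\xi_V$ changes each $\mathrm P_j$ by at most $2\mathrm P(V)$.

Let $\mathcal I(\omega)$ be the Fisher information matrix of $q_\omega$. Minkowski's inequality, (9) and (7) yield
$$\operatorname{tr}\mathcal I(\omega)\lesssim N\ell^3a^{2d}\big(k^{2d/p}+u^{-2}k^{2/p}\big)\lesssim k\ell^{3-4d}\le k/\ell .$$

Write $H^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$. By the Cauchy–Schwarz inequality,
$$H^2(q_\omega,q_{\omega'})\le\frac\pi4\int_0^\pi\mathcal I_{JJ}(\omega+t\mathbf e_J)\,dt .$$
The family $q_\omega$ does not depend on $J$. Moreover, $\omega+t\mathbf e_J$ is uniform and independent of $J$. Averaging gives
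$$\mathbb E_{\omega,J}H^2(q_\omega,q_{\omega'})\le\frac{\pi^2}{4k'}\sup_\omega\operatorname{tr}\mathcal I(\omega)\lesssim1/\ell. \tag{11}$$

**Step 5: the spike can be deleted.** We use the Pythagorean argument of [4]. By (10) and the arithmetic–geometric mean inequality,
$$\int\sqrt{q_{\omega,\omega}q_{\omega,\omega'}}+\int\sqrt{q_{\omega',\omega}q_{\omega',\omega'}}\ge2\int\sqrt{q_\omega q_{\omega'}} .$$
Since $H^2(q,q')=2-2\int\sqrt{qq'}$, it follows that
$$H^2(q_{\omega,\omega'},q_\omega)\le2H^2(q_\omega,q_{\omega'}).$$

We must also account for the test point $x_o$. Suppose $o$ is in party 1. The joint laws of $(\xi_{(1)},Z)$ in models $(\omega,\omega')$ and $(\omega,\omega)$ have squared Hellinger distance
$$\mathbb E_{\xi_{(1)}}\int F_1(\omega,\xi_{(1)})\Big(\sqrt{\bar F_2(\omega')}-\sqrt{\bar F_2(\omega)}\Big)^2=H^2(q_{\omega,\omega'},q_\omega).$$
In both models, $x_o$ is the same function of $\xi_{(1)}$. If $o$ is in party 2, exchange the parties and compare with model $(\omega',\omega')$.

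Both $\omega$ and $\omega'$ are uniform. By (11), deleting the spike of $g$ therefore changes the law of $(x_o,Z)$ by $O(\ell^{-1/2})$ in total variation. This holds for every value of the conditioning variables, including $s_o$.

**Step 6: the sign is then hidden.** Once the spike is deleted, exchanging the signs of $o$ and its partner changes neither the atom locations nor the public sample. It changes $\mathrm P$ by at most $\theta2^{-dl_1}/\nu$ in total variation. Given all other variables of Step 1, inequality (6) bounds the divergence between the two transcripts by
$$12N\theta^22^{-2dl_1}/\nu^2\lesssim\ell^{-4}.$$
By Pinsker's inequality, $s_o\hat f(x_o)\le0$ with probability at least $1/2-O(\ell^{-2})$ in this model.

Combine this with Step 5 and the event of Step 3. In the true model, the probability is at least $\frac12(\frac12-O(\ell^{-1/2}))$, which proves (8) for large $\ell$. ∎

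### B.6 Proof of Corollary 3.6

If $p\le2d$, then $h_1\le N^{-1/(2d)}\le h_0$. If $2d<p\le2\alpha+2d$, then $h_1\le N^{-1/p}\le h_0$. For $p>2\alpha+2d$, the definitions give
$$\frac{h_1}{h_0}=\min\left\{\Big(\frac{m_*}m\Big)^{\frac1d-\frac2p},\ \Big(\frac D{D_*}\Big)^{\frac1{2d}-\frac1p}\right\}.$$
Theorem 3.4 proves the upper bounds, and claim 3 of Theorem 3.5 proves the converse. ∎
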